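\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,framed}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}
\def\va{\mathbf a}\def\ve{\mathbf e}\def\vf{\mathbf f}\def\vg{\mathbf g}
\def\vh{\mathbf h}\def\vq{\mathbf q}\def\vs{\mathbf s}\def\vu{\mathbf u}
\def\vv{\mathbf v}\def\w{\mathbf w}\def\x{\mathbf x}\def\z{\mathbf z}
\def\al{\bm\alpha}\def\one{\mathbf 1}
\def\mA{\mathbf A}\def\mE{\mathbf E}\def\mG{\mathbf G}\def\mH{\mathbf H}
\def\mI{\mathbf I}\def\mM{\mathbf M}\def\mN{\mathbf N}\def\mP{\mathbf P}
\def\mR{\mathbf R}\def\mV{\mathbf V}\def\mW{\mathbf W}\def\mX{\mathbf X}
\def\mY{\mathbf Y}\def\mD{\bm\Delta}
\def\cK{\mathcal K}\def\cH{\mathcal H}\def\cF{\mathcal F}\def\cU{\mathcal U}

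\title{Feature Selection for Linear SVM with the Optimal Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many rescaled features are needed to keep the radius-to-margin ratio of a linear SVM within a factor $1+\epsilon$. For $n$ points of rank $\rho$, Paul, Magdon-Ismail and Drineas proved that $O(\rho/\epsilon^2)$ features suffice. We give an unsupervised method that selects $O\big((\rho/\epsilon)\sqrt{\log(1/\delta+\epsilon n/\rho)}\big)$ features and succeeds with probability $1-\delta$ on any given labeling. For linearly independent points and constant $\delta$, this is $O(\rho/\epsilon)$. In the supervised setting, $p$ features preserve the margin of the $p$ support vectors exactly, where $36p/\epsilon^2$ features were used before to approximate it. For the radius-to-margin ratio we prove matching upper and lower bounds in both settings, for all $n$, $\rho$, $\epsilon$ and $\delta\le0.01$. The supervised lower bound holds for data with only two support vectors, which gives a negative answer to the open question of Paul et al.
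\end{abstract}

\section{Introduction}
Feature selection for the linear Support Vector Machine (SVM) keeps a few of the original coordinates, possibly rescaled, and trains the classifier on those. It is supervised if it may look at the labels, and unsupervised if it may not. Paul, Magdon-Ismail and Drineas \cite{PMD} obtained worst-case guarantees in both settings, with a number of features that grows as $1/\epsilon^2$ in the relative error $\epsilon$. We improve both guarantees, and we find the optimal number of features in each setting.

\medskip\noindent{\bf SVM basics.}
We are given points $\x_1,\ldots,\x_n\in\R^d$ with labels $y_i\in\{-1,+1\}$, both of which occur, and a regularizer $C\in(0,\infty]$. The SVM solves
\begin{equation}\label{eq:primal}
Z=\min_{\w,b}\ \tfrac12\norm{\w}_2^2+C\sum_{i=1}^n\max\{0,\,1-y_i(\w^T\x_i+b)\}.
\end{equation}
We call $\gamma=(2Z)^{-1/2}$ the \emph{margin}. In the hard-margin case $C=\infty$, it is the geometric margin $1/\norm{\w^*}_2$, which is half the distance between the convex hulls of the two classes (and $0$ if they meet). For finite $C$, the analysis in \cite{PMD} uses the identity $2Z=\norm{\w^*}_2^2$, which holds when the hinge loss vanishes. Our definition agrees with theirs whenever that identity holds. Let $B$ be the radius of the smallest ball containing the data. Margin-based generalization bounds \cite{Vapnik} depend on the ratio
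\[
\kappa=B^2/\gamma^2\qquad(\kappa=\infty\text{ if }\gamma=0).
\]
A tilde denotes a quantity computed from the selected features. The goal is
\begin{equation}\label{eq:goal}
\tilde\kappa\le(1+\epsilon)\kappa .
\end{equation}

\medskip\noindent{\bf Our Contributions.}
Let $\rho$ be the rank of the data and $p$ the number of support vectors. Theorem~1 of \cite{PMD} preserves the margin of the support vectors to relative error $\epsilon$ with $36p/\epsilon^2$ features. An elementary argument shows that $p$ features preserve it exactly (Theorem~\ref{thm:sup}).

Theorems~3 and~4 of \cite{PMD} achieve \eqref{eq:goal} without the labels, using $O(\rho/\epsilon^2)$ features deterministically, or $\tilde O(\rho/\epsilon^2)$ features with probability $0.99$. Our unsupervised method preserves both $\gamma$ and $B$, for any $C$, with a number of features that is linear in $1/\epsilon$ (Theorem~\ref{thm:uns}). For success probability $0.99$ it needs $O(\rho/\epsilon)$ features whenever $n=O(\rho/\epsilon)$. This covers the usual high-dimensional case $\rho=n\ll d$.

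Our main result (Theorem~\ref{thm:main}) identifies the worst-case number of features needed for \eqref{eq:goal} in the hard-margin SVM. Without labels and with failure probability $\delta\le 0.01$ it is
\begin{equation}\label{eq:runs}
r_{\rm uns}=\Theta\left(\min\left\{\frac{\rho}{\epsilon}\sqrt{\log\Big(\frac1\delta+\frac{\epsilon n}{\rho}\Big)},\ \ \frac{\rho}{\epsilon^2},\ \ \rho^2\right\}\right),
\end{equation}
and with labels it is
\begin{equation}\label{eq:rsup}
r_{\rm sup}=\Theta\left(\min\left\{\frac{\rho}{\epsilon}\sqrt{\log\Big(2+\frac{\epsilon n}{\rho}\Big)},\ \ \frac{\rho}{\epsilon^2},\ \ \rho^2,\ \ n\right\}\right).
\end{equation}
The lower bounds apply to every way of selecting and rescaling features. The case $\delta=0$ shows that, for $\epsilon\ge\rho^{-1/2}$, a method that is both deterministic and unsupervised cannot improve on the order $\rho/\epsilon^2$. Either randomness or labels are therefore needed for our improvement.

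Paul et al.\ ask whether $O(p)$ features can give guarantees on the margin and radius of the \emph{full} data set. They cannot: there are data sets with $p=2$ and $\kappa=5$ on which any $r$ features give $\tilde\kappa=\Omega(n/r)$ (Theorem~\ref{thm:open}).

\medskip\noindent{\bf Related Work.}
The bounds of \cite{PMD} are the best earlier ones we know for this problem. They use the spectral sparsifier of Batson et al.\ \cite{BSS} and leverage-score sampling, which Dasgupta et al.\ \cite{Dasgupta} had applied to least-squares classification. Paul et al.\ \cite{PBMD} proved similar bounds for random projections, which mix the features. Micchelli and Pontil \cite{MP} used Carath\'eodory's theorem to obtain sparse combinations of kernels, and Theorem~\ref{thm:sup} is an argument of the same kind.

Our unsupervised method builds on discrepancy theory. Rothvoss \cite{Rothvoss} found partial colorings by projecting a Gaussian vector onto a convex body. Reis and Rothvoss extended this to smaller bodies and to subspaces \cite{RRleb}, and turned repeated partial coloring into a sparsification algorithm \cite{RR20}. Jambulapati et al.\ \cite{JRT} proved the corresponding measure bound and added linear constraints.

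For graph Laplacians, Andoni et al.\ \cite{Andoni} showed that preserving one fixed quadratic form is cheaper than preserving all of them. Jambulapati and Sidford \cite{JS} and Chu et al.\ \cite{Chu} reached a $1/\epsilon$ dependence, up to polylogarithmic factors. From \cite{Chu} we take the idea that a spectral error of $\sqrt\epsilon$ affects an inverse quadratic form only at second order. The closest technique is that of Lau et al.\ \cite{LWZ}, who preserve $n$ given quadratic forms of an unweighted $N$-vertex graph with $O(N\log^3N\cdot\max\{1,\sqrt{\log(n/N)}\}/\epsilon)$ edges. They also restrict their updates to the small eigenspace of a matrix with bounded trace, as we do. These graph results do not cover general data matrices. Our lower bounds use disjoint bipartite blocks, a device familiar from lower bounds for cut sketches \cite{Andoni,CKST}.

\section{Background}
\noindent{\bf Notation:}
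The matrix $\mX\in\R^{n\times d}$ has rows $\x_i^T$ and rank $\rho$, and $\mY=\diag(y_1,\ldots,y_n)$. The columns of $\mV\in\R^{d\times\rho}$ are the right singular vectors of $\mX$. Its rows are $\vv_j^T$, so $\sum_j\vv_j\vv_j^T=\mI$. For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, and $\circ$ is the entrywise product. We write $\norm{\vs}_0$ for the number of nonzero entries of $\vs$, and $\x_B$ for the center of the smallest ball containing the data. The symbol $\log$ has base $2$, and $\log(1/0)=\infty$.

\medskip\noindent{\bf Matrix Sampling Formalism:}
A selection of at most $r$ features is a vector of weights $\vs\in\R_{\ge0}^d$ with $\norm{\vs}_0\le r$. The sampling and rescaling matrix $\mR$ has a column $\sqrt{s_j}\,\ve_j$ for each $s_j>0$, and the new data matrix is $\mX\mR$. Put
\[
\norm{\x}_{\vs}^2=\norm{\mR^T\x}_2^2=\sum_j s_jx_j^2,\qquad \mE=\mV^T\diag(\vs)\mV-\mI .
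\]
By SVM duality,
\begin{equation}\label{eq:dual}
\tilde Z=\max\left\{\one^T\al-\tfrac12\norm{\mX^T\mY\al}_{\vs}^2\ :\ \one^T\mY\al=0,\ 0\le\alpha_i\le C\right\}.
\end{equation}
Taking $\vs=\one$ gives $Z$ and an optimizer $\al^*$, and $\w^*=\mX^T\mY\al^*$ is optimal in \eqref{eq:primal}. When $C=\infty$ we assume that the original data are separable.

\medskip\noindent{\bf Optimal Number of Features:}
Let $C=\infty$, and consider all $\mX$ with at most $n$ rows, rank at most $\rho$, and any number of columns.
\begin{itemize}
\item $r_{\rm sup}(n,\rho,\epsilon)$ is the least $r$ such that every such $\mX$, with every separable labeling, has a selection of at most $r$ features satisfying \eqref{eq:goal}.
\item $r_{\rm uns}(n,\rho,\epsilon,\delta)$ is the least $r$ such that every such $\mX$ has a distribution on selections of at most $r$ features under which each separable labeling satisfies \eqref{eq:goal} with probability at least $1-\delta$.
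\end{itemize}
For $\delta<1$ we have $r_{\rm sup}\le r_{\rm uns}$. Since there are finitely many labelings, $\delta=0$ is the same as deterministic unsupervised selection.

\section{Our main tools}
We describe the sparsification procedure behind the upper bounds, and then a fact about sign vectors used in the lower bounds. For Gaussian concentration, the inequalities of Pr\'ekopa and Urysohn, symmetrization and contraction, see \cite{AGM,LT}.

\medskip\noindent{\bf Gaussian Rounding.}
The following measure bound goes back to \cite{RR20,JRT}. We quote it in the form given in \cite[Corollary~31]{RR26}.

\begin{lemma}\label{lem:vol}
There is an absolute constant $c_0$ with the following property. Let $\mA_1,\ldots,\mA_m\in\R^{\rho\times\rho}$ be positive semidefinite with sum $\mM$, and let $\eta>0$ satisfy $m\ge c_0\rho/\eta^2$. Then the set
$\{\vh\in[-1,1]^m:-\eta\mM\preceq\sum_jh_j\mA_j\preceq\eta\mM\}$
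has volume at least $2^{-5m}$.
\end{lemma}

Part (a) of the next lemma is a version of the rounding theorem of \cite{Rothvoss,RRleb}. We include a proof because part (b) depends on the exact form of the rounding map.

\begin{lemma}\label{lem:round}
There are absolute constants $L\ge1$, $\beta\in(0,1/8]$ and $m_0$ with the following property. Let $m\ge m_0$, let $\cK\subseteq[-1,1]^m$ be closed, convex and symmetric with standard Gaussian measure at least $e^{-9m}$, and let $\cH\subseteq\R^m$ be a subspace of dimension at least $m/2$. For a standard Gaussian vector $\vg$, let $\pi(\vg)$ be the point of $L\cK\cap\cH\cap[-1,1]^m$ nearest to $L\vg$.
\begin{itemize}
\item[(a)] With probability at least $1/4$, at least $\beta m$ coordinates of $\pi(\vg)$ equal $-1$.
\item[(b)] If $\phi$ is linear and $|\phi(\vh)|\le\sigma\norm{\vh}_2$ on $\cH$, then $\Pr[\,|\phi(\pi(\vg))|>\lambda L\sigma\,]\le2e^{-\lambda^2/2}$ for all $\lambda>0$.
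\end{itemize}
\end{lemma}

\begin{proof}
Projection onto a symmetric closed convex set is odd and $1$-Lipschitz. Hence $\phi\circ\pi$ has mean zero and is $L\sigma$-Lipschitz, and (b) follows from Gaussian concentration.

For (a), put $\theta=e^{-40}$ and $L=4/\theta$. Given a set $I$ of at most $2\beta m$ coordinates, let $\cH_I$ consist of the vectors of $\cH$ that vanish on $I$. Its dimension $m'$ is at least $m/4$. By Pr\'ekopa's inequality and symmetry, the central section of $\cK$ has the largest Gaussian measure among the sections parallel to $\cH_I$. So $\cK\cap\cH_I$ has Gaussian measure at least $e^{-9m}$ in $\cH_I$, and volume at least $(2\pi)^{m'/2}e^{-9m}$. The unit ball of $\cH_I$ has volume at most $(2\pi e/m')^{m'/2}$, so Urysohn's inequality gives
\[
\Ex\max_{\z\in\cK\cap\cH_I}\vg^T\z\ \ge\ e^{-36}\sqrt{m'/e}\cdot\tfrac12\sqrt{m'}\ \ge\ 2\theta m .
\]
The maximum is $\sqrt m$-Lipschitz in $\vg$, so it is below $\theta m$ with probability at most $e^{-\theta^2m/2}$. There are at most $(e/2\beta)^{2\beta m}$ sets $I$. Choose $\beta$ so that this is at most $e^{\theta^2m/4}$, and choose $m_0$ so that $e^{-\theta^2m_0/4}\le0.1$. Markov's inequality gives $\Pr[\norm{\vg}_1>2m]\le0.4$. Thus, with probability at least $1/2$, all these maxima are at least $\theta m$ and $\norm{\vg}_1\le2m$.

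On this event let $\vh=\pi(\vg)$ and $I=\{j:|h_j|=1\}$, and suppose that $|I|\le2\beta m$. Take $\z\in\cK\cap\cH_I$ with $\vg^T\z\ge\theta m$. For small $t>0$ the point $(1-t)\vh+tL\z$ lies in $L\cK\cap\cH\cap[-1,1]^m$. The optimality of $\vh$ then gives
\[
0\ \ge\ (L\vg-\vh)^T(L\z-\vh)\ \ge\ L^2\theta m-2Lm-Lm\ =\ Lm,
\]
a contradiction. So with probability at least $1/2$, more than $2\beta m$ coordinates are $\pm1$. Since $\pi$ is odd, (a) follows.
\end{proof}

\noindent{\bf Sparsification with Small Directional Error.}
Algorithm~1 removes a constant fraction of the remaining features in each round. It changes the weights only within a subspace on which the error matrix moves slowly in Frobenius norm. As a result, the error in a fixed direction is about the square of the spectral error.

\begin{framed}
\noindent{\bf Algorithm 1.}\\
{\bf Input:} $\mV\in\R^{d\times\rho}$ with $\mV^T\mV=\mI$; vectors $\z_1,\ldots,\z_n\in\R^\rho$ of norm at most $1$; an integer $r$.\\
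{\bf Output:} $\vs\in\R^d_{\ge0}$ with $\norm{\vs}_0\le r$.

\smallskip\noindent Start with $\vs=\one$. While $\norm{\vs}_0>r$, perform the following round.
\begin{enumerate}
\item Put $\mA_j=s_j\vv_j\vv_j^T$ and $m=\lceil\norm{\vs}_0/2\rceil$. Let $J$ be the $m$ indices in the support of $\vs$ with the smallest $\tr\mA_j$. For $\vh\in\R^J$ write $\mA(\vh)=\sum_{j\in J}h_j\mA_j$.
\item Let $\cH$ be spanned by orthonormal eigenvectors for the $\lceil m/2\rceil$ smallest eigenvalues of $[\tr(\mA_j\mA_{j'})]_{j,j'\in J}$. Let $\mP$ be the orthogonal projector onto $\cH$.
\item Let $\cK$ be the set of $\vh\in[-1,1]^J$ with
\[
\norm{\mA(\vh)}_2\le2\sqrt{c_0\rho/m},\qquad \max_i|\z_i^T\mA(\mP\vh)\z_i|\le(3\rho/m)\sqrt{2\ln(4+n/m)} .
\]
\item Draw $\vh=\pi(\vg)$ as in Lemma~\ref{lem:round}, repeating until at least $\beta m$ coordinates equal $-1$.
\item Replace $s_j$ by $s_j(1+h_j)$ for each $j\in J$.
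\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c_1\ge1$ such that, for $r\ge4c_1^2\rho$, Algorithm~1 terminates almost surely and its output has the following properties.
\begin{itemize}
\item[(i)] $\norm{\mE}_2\le c_1\sqrt{\rho/r}\le1/2$.
\item[(ii)] $|\z_i^T\mE\z_i|\le c_1(\rho/r)\sqrt{\log(2+n/r)}$ for every $i$.
\item[(iii)] For each fixed $\va\in\R^\rho$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
\[
|\va^T\mE\va|\le c_1(\rho/r)\sqrt{\log(1/\delta)}\,\norm{\va}_2^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $c_1$ large enough that $r/2\ge m_0$. Consider a round that starts with $\norm{\mE}_2\le1/2$, so that $\sum_j\mA_j\preceq2\mI$. The traces sum to at most $2\rho$, hence $\tr\mA_j\le2\rho/m$ for $j\in J$. Each $\mA_j$ has rank at most one, so the matrix in Step~2 has trace $\sum_{j\in J}(\tr\mA_j)^2\le4\rho^2/m$. Its quadratic form is $\norm{\mA(\vh)}_F^2\ge0$, so its $\lceil m/2\rceil$ smallest eigenvalues are at most $8\rho^2/m^2$. Therefore
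\begin{equation}\label{eq:slow}
|\va^T\mA(\vh)\va|\le\norm{\mA(\vh)}_F\le\frac{3\rho}{m}\norm{\vh}_2\qquad\text{for }\vh\in\cH,\ \norm{\va}_2\le1 .
\end{equation}

By Lemma~\ref{lem:vol}, the points of the cube that satisfy the spectral constraint in Step~3 form a set of Gaussian measure at least $2^{-5m}(2\pi e)^{-m/2}\ge e^{-5m}$. By \eqref{eq:slow}, each of the other $n$ constraints is a symmetric slab of Gaussian measure at least $1-2/(4+n/m)\ge e^{-4m/n}$. The \v{S}id\'ak--Khatri inequality \cite{Sidak} (see \cite[Lemma~11]{RRleb}) states that the intersection of a symmetric convex set with a symmetric slab has Gaussian measure at least the product of their measures. So $\cK$ has measure at least $e^{-9m}$, and Lemma~\ref{lem:round} applies.

The round keeps $\vs$ nonnegative, adds $\mA(\vh)$ to $\mE$, and shrinks $\norm{\vs}_0$ by a factor of at least $\tau=(1-\beta/2)^{-1}$. Say that it has \emph{level} $t\ge0$ if it starts with $r\tau^t<\norm{\vs}_0\le r\tau^{t+1}$. Different rounds have different levels, and at level $t$ we have $m\ge r\tau^t/2$. Since $\vh\in L\cK\cap\cH$,
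\[
\norm{\mA(\vh)}_2\le2L\sqrt{2c_0\rho/r}\;\tau^{-t/2},\qquad
|\z_i^T\mA(\vh)\z_i|\le6L(\rho/r)\sqrt{2\ln(4+2n/r)}\;\tau^{-t}.
\]
Both bounds are geometric in $t$. For large enough $c_1$, the first sums over all $t\ge0$ to at most $c_1\sqrt{\rho/r}\le1/2$. Initially $\mE=\mathbf 0$, so by induction every round starts with $\norm{\mE}_2\le1/2$, and (i) holds. Summing the second bound gives (ii).

For (iii), let $\norm{\va}_2=1$, and let $\xi_t$ be $\va^T\mA(\vh)\va$ in the round of level $t$, or $0$ if there is no such round. Given the earlier rounds, $\vh$ is distributed as $\pi(\vg)$ conditioned on an event of probability at least $1/4$. Lemma~\ref{lem:round}(b) and \eqref{eq:slow} give
\[
\Pr\big[\,|\xi_t|>6L(\rho/r)\tau^{-t}\lambda_t\,\big]\le8e^{-\lambda_t^2/2}=\delta2^{-t-1}
\qquad\text{for }\lambda_t=\sqrt{2\ln(2^{t+4}/\delta)} .
\]
These probabilities sum to $\delta$. Since $\va^T\mE\va=\sum_t\xi_t$ and $\sum_t\tau^{-t}\lambda_t=O(\sqrt{\log(1/\delta)})$, (iii) follows.
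\end{proof}

The algorithm has $O(\log d)$ rounds. Each uses one eigendecomposition and, in expectation, at most four projections. A projection is a semidefinite program of polynomial size. We treat these computations as exact and do not optimize the running time.

\medskip\noindent{\bf Short Lists of Sign Vectors.}
For a uniformly random sign vector $\vu$, Khintchine's inequality with the sharp constant \cite{Szarek} reads $\Ex|\vu^T\x|\ge\norm{\x}_2/\sqrt2$. A short list of sign vectors does almost as well. This is a standard form of Kashin's theorem (see \cite{AGM}).

\begin{lemma}\label{lem:signs}
For each $h\ge1$ there is a list $\cU_h$ of $100h$ vectors in $\{\pm1\}^h$ such that the following holds. For every $\mM\in\R^{h\times k}$, if $\vu$ and $\vv$ are independent and uniform on $\cU_h$ and $\cU_k$, then $\Ex|\vu^T\mM\vv|\ge\norm{\mM}_F/4$. If instead they are uniform on $\{\pm1\}^h$ and $\{\pm1\}^k$, then $\Ex|\vu^T\mM\vv|\ge\norm{\mM}_F/2$.
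\end{lemma}

\begin{proof}
Draw $N=100h$ independent uniform sign vectors $\vu_i$, and independent signs $\xi_i$. By symmetrization and contraction,
\[
\Ex\sup_{\norm{\x}_2=1}\Big(\Ex|\vu_1^T\x|-\frac1N\sum_i|\vu_i^T\x|\Big)\le\frac2N\,\Ex\Big\|\sum_i\xi_i\vu_i\Big\|_2\le2\sqrt{h/N}=\frac15 .
\]
Since $1/\sqrt2-1/5>1/2$, there is a list $\cU_h$ over which the average of $|\vu^T\x|$ is at least $\norm{\x}_2/2$ for all $\x$. With $c=1/2$ for the lists and $c=1/\sqrt2$ for uniform signs, Jensen's inequality gives
\[
\Ex|\vu^T\mM\vv|\ge c\,\Ex\norm{\mM\vv}_2\ge c\Big(\sum_i\big(\Ex|(\mM\vv)_i|\big)^2\Big)^{1/2}\ge c^2\norm{\mM}_F.\qedhere
\]
\end{proof}

\section{Theoretical Analysis}
Sections~\ref{sec:sup}--\ref{sec:radius} prove the upper bounds, for any $C$. Sections~\ref{sec:open}--\ref{sec:lower} prove the lower bounds, for $C=\infty$. Theorem~\ref{thm:main} combines them.

\subsection{Margin is preserved exactly by Supervised Feature Selection}\label{sec:sup}
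Once the labels are known, it is enough to preserve the optimality conditions of one dual solution.

\begin{theorem}\label{thm:sup}
For any labeled data of rank $\rho$ and any $C$, there is a selection of at most $\rho$ features under which $\al^*$ remains optimal, $\norm{\tilde\w^*}_2=\norm{\w^*}_2$ and $\tilde\gamma=\gamma$. With at most $\rho+n$ features one can also have $\tilde B=B$. In particular, for the matrix of the $p$ support vectors, $p$ features preserve the margin exactly and $2p$ features also preserve the radius exactly.
\end{theorem}

\begin{proof}
The $\rho$ linear equations $\mV^T\diag(\vs)\w^*=\mV^T\w^*$ have the nonnegative solution $\vs=\one$. By Carath\'eodory's theorem for cones, they have a nonnegative solution with $\norm{\vs}_0\le\rho$. The rows of $\mX$ and the vector $\w^*$ lie in the range of $\mV$, so $\mX\diag(\vs)\w^*=\mX\w^*$ and $\norm{\w^*}_{\vs}=\norm{\w^*}_2$. The concave objective in \eqref{eq:dual} therefore has the same gradient and value at $\al^*$ as it has for $\vs=\one$. The feasible set is unchanged, so $\al^*$ is still optimal, $\tilde Z=Z$ and $\tilde\w^*=\mR^T\w^*$.

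For the radius, add the $n$ linear equations $\norm{\x_i-\x_B}_{\vs}^2=\norm{\x_i-\x_B}_2^2$ and use Lemma~\ref{lem:radius} below with $\eta=0$.
\end{proof}

\subsection{Geometry is preserved by Unsupervised Feature Selection}\label{sec:uns}
The center $\x_B$ is a convex combination of the data, so each $\x_i-\x_B$ lies in the range of $\mV$. Our \emph{unsupervised selection} runs Algorithm~1 on $\mV$ with $\z_i=\mV^T(\x_i-\x_B)/B$. It uses neither the labels nor $C$.

\begin{theorem}\label{thm:uns}
There is an absolute constant $c_2$ with the following property. Let $\mX$ have at most $n$ rows and rank at most $\rho$, let $\epsilon\in(0,1)$ and $\delta\in[0,1/2]$, and run the unsupervised selection with
\[
r\ \ge\ c_2\min\left\{\frac\rho\epsilon\sqrt{\log\Big(\frac1\delta+\frac{\epsilon n}\rho\Big)},\ \frac\rho{\epsilon^2}\right\}.
\]
Then $|\tilde B^2/B^2-1|\le\epsilon/3$. Moreover, for each labeling and each $C$, with probability at least $1-\delta$,
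\[
\left|\frac{\gamma^2}{\tilde\gamma^2}-1\right|\le\frac\epsilon3\qquad\text{and hence}\qquad\frac{\tilde B^2}{\tilde\gamma^2}\le(1+\epsilon)\frac{B^2}{\gamma^2}.
\]
\end{theorem}

\begin{proof}
For fixed $r$ the bounds of Lemma~\ref{lem:sparse} increase with $n$ and $\rho$, so we may use them with upper bounds on these parameters. Take $c_2\ge4c_1^2$, so that the lemma applies.

We start with the margin. Write $\w^*=\mV\va$ and $\mM=\mI+\mE\succeq\mI/2$. The vector $\va$ does not depend on the random choices of the algorithm. Substituting $\al^*$ in \eqref{eq:dual} gives
\[
\tilde Z\ge Z-\tfrac12\va^T\mE\va .
\]
For the other direction, put $\hat\w=\mR^T\mV\mM^{-1}\va$. Since $\mX=\mX\mV\mV^T$ and $\mV^T\mR\mR^T\mV=\mM$, we have $\mX\mR\hat\w=\mX\mV\va=\mX\w^*$. With the same bias, $\hat\w$ thus has the same hinge loss as $\w^*$ on every point. The identity $\mM^{-1}=\mI-\mE+\mE\mM^{-1}\mE$ gives
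\[
\norm{\hat\w}_2^2=\va^T\mM^{-1}\va\le\norm{\va}_2^2-\va^T\mE\va+2\norm{\mE}_2^2\norm{\va}_2^2 ,
\]
so $\tilde Z\le Z-\frac12\va^T\mE\va+\norm{\mE}_2^2\norm{\va}_2^2$. Now $\norm{\va}_2^2\le2Z$ and $\gamma^2/\tilde\gamma^2=\tilde Z/Z$. By Lemma~\ref{lem:sparse}(i) and (iii), with probability at least $1-\delta$,
\begin{equation}\label{eq:margin}
\left|\frac{\gamma^2}{\tilde\gamma^2}-1\right|\le\frac{|\va^T\mE\va|}{2Z}+2\norm{\mE}_2^2\le3c_1^2\min\left\{\frac\rho r\sqrt{\log\frac1\delta},\ \sqrt{\frac\rho r}\right\}.
\end{equation}
The second term of the minimum uses only (i), so \eqref{eq:margin} also holds for $\delta=0$.

For the radius, $\norm{\x_i-\x_B}_{\vs}^2-\norm{\x_i-\x_B}_2^2=B^2\,\z_i^T\mE\z_i$. Lemma~\ref{lem:sparse}(i) and (ii), with Lemma~\ref{lem:radius} below, give
\begin{equation}\label{eq:radius}
\left|\frac{\tilde B^2}{B^2}-1\right|\le c_1\min\left\{\frac\rho r\sqrt{\log\Big(2+\frac nr\Big)},\ \sqrt{\frac\rho r}\right\}.
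\end{equation}
Our choice of $r$ has $r\ge\rho/\epsilon$, so $2+n/r\le1/\delta+\epsilon n/\rho$. For large $c_2$, both \eqref{eq:margin} and \eqref{eq:radius} are therefore at most $\epsilon/3$. Finally, $(1+\epsilon/3)^2\le1+\epsilon$.
\end{proof}

A single run also serves all labelings at once. The error below is never of larger order than the $\sqrt{\rho/r}$ of \cite[Theorem~3]{PMD}, and it is smaller for labelings with a large margin.

\begin{corollary}\label{cor:all}
Let $C=\infty$ and $r\ge4c_1^2\rho$. With probability at least $0.99$, the unsupervised selection satisfies, simultaneously for all separable labelings,
\[
\frac{\tilde\kappa}{\kappa}\le1+O\left(\min\left\{\frac\rho r\sqrt{\kappa\log n},\ \sqrt{\frac\rho r}\right\}\right).
\]
\end{corollary}

\begin{proof}
Fix a labeling and let $t=\lfloor\kappa\rfloor\ge1$. The differences $\x_i-\x_j$ with $y_i=1$ and $y_j=-1$ have norm at most $2B$, and inner product at least $2\gamma$ with $\w^*/\norm{\w^*}_2$. By the perceptron bound \cite{Novikoff}, some sum of at most $t$ of them has positive inner product with all of them. This sum ranks all positive points above all negative points, so together with the number of positive points it determines the labeling. Hence at most $n^{2t+1}$ labelings have $\lfloor\kappa\rfloor=t$. Apply \eqref{eq:margin} to each of them with $\delta=0.01\cdot2^{-t}n^{-2t-1}$, take a union bound, and use \eqref{eq:radius}.
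\end{proof}

\subsection{Proof That the Data Radius is preserved}\label{sec:radius}

\begin{lemma}\label{lem:radius}
If $\big|\norm{\x_i-\x_B}_{\vs}^2-\norm{\x_i-\x_B}_2^2\big|\le\eta B^2$ for all $i$, then $|\tilde B^2-B^2|\le\eta B^2$.
\end{lemma}

\begin{proof}
As in \cite{PMD}, the ball centered at $\mR^T\x_B$ gives the upper bound. For the lower bound, the optimality of $\x_B$ means that it is a convex combination $\sum_i\lambda_i\x_i$ of points at distance exactly $B$ from it. A weighted mean minimizes the weighted sum of squared distances. So for every $\x$,
\[
\max_i\norm{\x_i-\x}_{\vs}^2\ge\sum_i\lambda_i\norm{\x_i-\x}_{\vs}^2\ge\sum_i\lambda_i\norm{\x_i-\x_B}_{\vs}^2\ge(1-\eta)B^2.\qedhere
\]
\end{proof}

\subsection{Few Support Vectors do not imply Few Features}\label{sec:open}
From now on $C=\infty$, so $\tilde\kappa$ does not change when $\vs$ is multiplied by a positive number. We may assume $\vs\ne\mathbf 0$, since otherwise $\tilde\kappa=\infty$. The next lemma turns a family of unit vectors into an SVM instance.

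\begin{lemma}\label{lem:two}
Let $\cF$ be a finite nonempty set of unit vectors in $\R^m$. There is a separable data set with at most $4|\cF|+2$ points, rank $1+\dim\operatorname{span}\cF$, two support vectors and $\kappa=5$, with the following property. For every selection of at most $r$ features, there is $\bar\vs\in\R^m_{\ge0}$ with $\sum_j\bar s_j=m$, $\norm{\bar\vs}_0\le r$ and
\[
\tilde\kappa\ \ge\ 4+\max_{\vf\in\cF}\norm{\vf}_{\bar\vs}^2 .
\]
\end{lemma}

\begin{proof}
In $\R^{2m}$ put $\w=\one/\sqrt{2m}$ and $\hat\vf=(\vf,-\vf)/\sqrt2$. These are orthogonal unit vectors. The positive class consists of $\w$ and the points $2\w\pm\hat\vf$ for $\vf\in\cF$. The negative class consists of their negatives. Then $\gamma=1$, the only support vectors are $\pm\w$, and $B^2=5$.

Scale $\vs$ to have sum $2m$, and put $\bar s_j=(s_j+s_{m+j})/2$. Then $\norm{\w}_{\vs}=1$, so $\tilde\gamma\le1$. The data are symmetric, so their smallest enclosing ball is centered at the origin. By the parallelogram law, for each $\vf$ one of the points $2\w\pm\hat\vf$ has squared norm at least $4+\norm{\hat\vf}_{\vs}^2=4+\norm{\vf}_{\bar\vs}^2$ after selection.
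\end{proof}

This already settles the question in \cite{PMD}.

\begin{theorem}\label{thm:open}
For every $m\ge1$ there is a data set with $4m+2$ points, rank $m+1$, two support vectors and $\kappa=5$, on which every selection of at most $r$ features has $\tilde\kappa\ge4+m/r$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:two} to the standard basis of $\R^m$. Some entry of $\bar\vs$ is at least $m/r$.
\end{proof}

\subsection{The Number of Features is Optimal}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $2\le\rho\le n$, $\epsilon\in(0,1)$ and $\delta\in[0,0.01]$, the quantities $r_{\rm uns}(n,\rho,\epsilon,\delta)$ and $r_{\rm sup}(n,\rho,\epsilon)$ are given by \eqref{eq:runs} and \eqref{eq:rsup}, with absolute implied constants. The lower bound on $r_{\rm sup}$ holds for data with two support vectors.
\end{theorem}

The proof uses two families of hard data sets, which we construct in Section~\ref{sec:lower}. In both lemmas $T\ge1$ is an integer, and $k\ge64$ and $\ell\le k$ are powers of two, with $\ell=1$ allowed.

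\begin{lemma}\label{lem:hardsup}
There is a separable data set with at most $10^5\,2^\ell k^2T$ points, rank at most $5kT$ and two support vectors, on which every selection of at most $k^2T/4$ features has $\tilde\kappa/\kappa>1+\sqrt\ell/(240k)$.
\end{lemma}

\begin{lemma}\label{lem:harduns}
There is a set of at most $5kT$ points with a distribution on its separable labelings such that every fixed selection of at most $2^{-17}k^2T$ features has $\tilde\kappa/\kappa>1+\sqrt\ell/k$ with probability greater than $2^{-\ell-4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Theorem~\ref{thm:uns} gives the first two terms of \eqref{eq:runs} and, with $\delta=1/2$, those of \eqref{eq:rsup}. The condition $\mE=\mathbf0$ consists of at most $\rho(\rho+1)/2$ linear equations in $\vs$, and it preserves all inner products of the data. Carath\'eodory's theorem thus gives the term $\rho^2$. Theorem~\ref{thm:sup} gives the term $n$.

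\smallskip\emph{Parameters for the lower bounds.} Theorem~\ref{thm:open} with $m=\lfloor(\rho-2)/4\rfloor$ gives
\begin{equation}\label{eq:base}
r_{\rm uns}\ge r_{\rm sup}\ge\max\{1,m/6\}=\Omega(\rho).
\end{equation}
In each setting we will prove a bound $\Omega(\rho D)$, for a number $D\le\min\{\sqrt\lambda/\epsilon,\ \epsilon^{-2},\ \rho\}$ and a $\lambda\in[1,\infty]$ specified below. Put $c=10^{-6}$. By \eqref{eq:base} we may assume $cD\ge64$. Let $k$ be the largest power of two not exceeding $cD$, let $T=\lfloor\rho/(5k)\rfloor$, and let $\ell$ be the least of $1,2,4,\ldots$ with $\ell\ge(240\epsilon k)^2$.

Since $k\le c\rho$, we have $T\ge\rho/(10k)$, so $k^2T=\Omega(\rho D)$. Since $\epsilon^2k\le c$, we have $\ell\le k$. Since $\epsilon k\le c\sqrt\lambda$,
\begin{equation}\label{eq:ell}
\ell=1\qquad\text{or}\qquad2\le\ell\le\lambda/10 .
\end{equation}
The data sets of both lemmas have rank at most $5kT\le\rho$. By the choice of $\ell$, the inequality in either lemma violates \eqref{eq:goal}. Write $\nu=\epsilon n/\rho$.

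\smallskip\emph{Supervised selection.} Take $\lambda=\log(2+\nu)$ and $D=\min\{\sqrt\lambda/\epsilon,\epsilon^{-2},\rho,n/\rho\}$. If $\ell=1$, then $2^\ell k\le2cn/\rho$. Otherwise $\nu\ge2$ by \eqref{eq:ell}, and again
\[
2^\ell k\le2^{\lambda/2}\cdot c\sqrt\lambda/\epsilon\le c\,2^\lambda/\epsilon\le2c\nu/\epsilon=2cn/\rho .
\]
So the data set of Lemma~\ref{lem:hardsup} has at most $10^5(2cn/\rho)(\rho/5)\le n$ points, and $r_{\rm sup}>k^2T/4$. This proves \eqref{eq:rsup}.

\smallskip\emph{Unsupervised selection.} Suppose first that $\nu>1/\delta\ge100$. Then $n=\nu\rho/\epsilon$ exceeds the first term of \eqref{eq:rsup}, and $\log(1/\delta+\nu)\le2\log(2+\nu)$. So \eqref{eq:runs} follows from $r_{\rm uns}\ge r_{\rm sup}$.

Now suppose that $\nu\le1/\delta$. Take $\lambda=\log(1/\delta)\ge6$ and $D=\min\{\sqrt\lambda/\epsilon,\epsilon^{-2},\rho\}$. Then $\log(1/\delta+\nu)\le2\lambda$, and \eqref{eq:ell} gives $2^{-\ell-4}\ge\delta$. The data set of Lemma~\ref{lem:harduns} has at most $\rho\le n$ points. By averaging, any distribution on selections of at most $2^{-17}k^2T$ features fails on some labeling with probability greater than $\delta$. Hence $r_{\rm uns}>2^{-17}k^2T$, which proves \eqref{eq:runs}.
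\end{proof}

\subsection{Proof That Hard Data Sets exist}\label{sec:lower}
Both constructions use $T$ disjoint \emph{blocks} of coordinates, each arranged as a $k\times k$ grid. Let $\mH\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so $\mH\mH^T=k\mI$. For $\vu,\vv\in\R^k$, define a vector on one block by
\[
\vf_{\vu,\vv}(i,j)=u_i+H_{ij}v_j .
\]
These vectors span a space of dimension at most $2k$. Weights on a block form a nonnegative $k\times k$ matrix $\mW$. Let $|\mW|$ be the sum of its entries, and put $\mD=\mW\circ\mH-\mH$. For sign vectors $\vu$ and $\vv$, expanding the squares gives
\begin{equation}\label{eq:grid}
\norm{\vf_{\vu,\vv}}_{\mW}^2=2|\mW|+2\vu^T\mH\vv+2\vu^T\mD\vv,\qquad
\norm{\vf_{\vu,\vv}}_2^2=2k^2+2\vu^T\mH\vv .
\end{equation}
Since $|\vu^T\mH\vv|\le k^{3/2}$, we have $0<\norm{\vf_{\vu,\vv}}_2^2\le4k^2$.

Split the $k$ rows into $\ell$ \emph{bands} of $k/\ell$ rows each. Let $\vu_g$, $\mW_g$ and $\mD_g$ be the parts of $\vu$, $\mW$ and $\mD$ in band $g$, and put
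\[
F=\sum_{g=1}^\ell\norm{\mD_g}_F .
\]
Sparse weights force $F$ to be large. Choosing one sign for each band then makes $\vu^T\mD\vv=\sum_g\vu_g^T\mD_g\vv$ comparable to $F$. This choice costs a factor $2^\ell$, either in the number of points or in the probability of the labeling.

\begin{proof}[Proof of Lemma~\ref{lem:hardsup}]
Call $(\vu,\vv)$ a \emph{test pair} if $\vv\in\cU_k$ and there is one $\vu_0\in\cU_{k/\ell}$ with $\vu_g\in\{\vu_0,-\vu_0\}$ for every $g$. There are at most $10^4\,2^\ell k^2$ test pairs. Choosing the best signs and averaging over $\vu_0$ and $\vv$, Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:test}
\max_{\text{test pairs}}\vu^T\mD\vv\ \ge\ \sum_g\Ex|\vu_0^T\mD_g\vv|\ \ge\ F/4 .
\end{equation}
Let $\cF\subset\R^{k^2T}$ contain, for each block and each test pair, the vector $\vf_{\vu,\vv}/\norm{\vf_{\vu,\vv}}_2$ supported on that block. Take the data set of Lemma~\ref{lem:two}. It has the stated size and rank.

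Consider a selection of at most $k^2T/4$ features, with $\bar\vs$ as in that lemma. Let $\Lambda=\max_{\vf\in\cF}\norm{\vf}_{\bar\vs}^2$, and let $\mu_t$ be the mean of $\bar\vs$ on block $t$. The $\mu_t$ have mean $1$. If $\mu_t>0$, write the weights on block $t$ as $\mu_t\mW$ with $|\mW|=k^2$. By \eqref{eq:grid} and \eqref{eq:test},
\[
\Lambda\ \ge\ \mu_t\max_{\text{test pairs}}\Big(1+\frac{2\vu^T\mD\vv}{\norm{\vf_{\vu,\vv}}_2^2}\Big)\ \ge\ \mu_t\Big(1+\frac F{8k^2}\Big).
\]
In particular, $\mu_t\le\Lambda$ for every $t$.

At least half of the blocks have at most $k^2/2$ nonzero weights. In such a block with $\mu_t>0$, let $N_g\le k^2/\ell$ be the number of zero weights in band $g$. Each of them gives an entry $\pm1$ of $\mD$, so
\[
F\ \ge\ \sum_g\sqrt{N_g}\ \ge\ \frac{\sqrt\ell}k\sum_gN_g\ \ge\ \frac{k\sqrt\ell}2 .
\]
Thus $\mu_t\le\Lambda/(1+\eta)$ on at least half of the blocks, where $\eta=\sqrt\ell/(16k)<1$. Averaging over $t$ gives $1\le\frac\Lambda2\big(1+\frac1{1+\eta}\big)$, that is, $\Lambda\ge1+\eta/(2+\eta)>1+\eta/3$. Therefore $\tilde\kappa/\kappa\ge(4+\Lambda)/5>1+\sqrt\ell/(240k)$.
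\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harduns}]
On each block, define unit vectors $\vq_i=\vf_{\ve_i,\mathbf0}/\sqrt k$ and $\vq_{k+i}=\vf_{\mathbf0,\ve_i}/\sqrt k$ for $1\le i\le k$. The data consist of the origin and the points $\pm\vq_1,\ldots,\pm\vq_{2k}$ of every block. There are $4kT+1$ points, and $B=1$.

To draw a labeling, choose a block and a sign vector $\bm\sigma=(\vu,\vv)\in\{\pm1\}^{2k}$, uniformly and independently. Label the $2k$ points $\sigma_i\vq_i$ of that block positive, and all other points negative.

\smallskip\emph{The original margin.} The Gram matrix of $\vq_1,\ldots,\vq_{2k}$ is $\mG=\mI+\mN$, where
\[
\mN=\frac1k\begin{pmatrix}\mathbf0&\mH\\ \mH^T&\mathbf0\end{pmatrix},\qquad\mN^2=\frac1k\mI,\qquad\mG^{-1}=\frac k{k-1}(\mI-\mN).
\]
The vector $\w=\sum_i(\mG^{-1}\bm\sigma)_i\vq_i$ has inner product $1$ with each positive point and at most $0$ with each negative point. So the labeling is separable, with $\gamma\ge1/(2\norm{\w}_2)$. Using $|\vu^T\mH\vv|\le k^{3/2}$ and $k\ge64$,
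\begin{equation}\label{eq:before}
\frac\kappa4\le\bm\sigma^T\mG^{-1}\bm\sigma=\frac k{k-1}\Big(2k-\frac2k\vu^T\mH\vv\Big)\le2k-\frac2k\vu^T\mH\vv+3\le3k .
\end{equation}

\emph{The margin after selection.} Scale $\vs$ so that $\tilde B=1$, and let $\mW$ be the weights on the chosen block. The data are symmetric, so $\norm{\vq_i}_{\vs}\le1$. Hence every row of $\mW$ has sum at most $k$, which gives $|\mW_g|\le k^2/\ell$ and $|\mW|\le k^2$. The positive class has centroid $\vf_{\vu,\vv}/(2k^{3/2})$ and the origin is negative, so $2\tilde\gamma\le\norm{\vf_{\vu,\vv}}_{\mW}/(2k^{3/2})$. By the inequality of arithmetic and geometric means,
\[
\frac{\tilde\kappa}4\ \ge\ \frac{4k^3}{\norm{\vf_{\vu,\vv}}_{\mW}^2}\ \ge\ 4k-\frac1k\norm{\vf_{\vu,\vv}}_{\mW}^2 .
\]
Combining this with \eqref{eq:grid} and \eqref{eq:before},
\begin{equation}\label{eq:gap}
\frac{\tilde\kappa-\kappa}4\ \ge\ \frac2k\big(k^2-|\mW|-\vu^T\mD\vv\big)-3 .
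\end{equation}

\emph{The probability of a large gap.} With probability at least $1/2$, the chosen block has at most $2^{-16}k^2$ nonzero weights. Fix such a block. We claim that the right side of \eqref{eq:gap} is at least $4\sqrt\ell$ with probability at least $\frac9{64}2^{-\ell}$ over $(\vu,\vv)$.

Suppose that $|\mW|\le k^2/2$. With probability at least $1/2$ we have $\vu^T\mD\vv\le0$, and then the right side is at least $k-3\ge4\sqrt k\ge4\sqrt\ell$.

Suppose instead that $|\mW|>k^2/2$. At most $\ell/4$ bands have more than $2^{-14}k^2/\ell$ nonzero weights, and these bands carry total weight at most $k^2/4$. The other bands carry at least $k^2/4$, and by Cauchy--Schwarz each of them has $\norm{\mW_g}_F\ge2^7\sqrt\ell\,|\mW_g|/k$. Since $\norm{\mD_g}_F\ge\norm{\mW_g}_F-k/\sqrt\ell$ for every band,
\[
F\ \ge\ 32k\sqrt\ell-k\sqrt\ell\ =\ 31k\sqrt\ell .
\]
Let $S=\sum_g|\vu_g^T\mD_g\vv|$. Lemma~\ref{lem:signs} gives $\Ex S\ge F/2$. Since $\Ex(\vu_g^T\mD_g\vv)^2=\norm{\mD_g}_F^2$, the triangle inequality in $L_2$ gives $\Ex S^2\le F^2$. By the Paley--Zygmund inequality, $\Pr[S\ge F/8]\ge(3/4)^2/4=9/64$. Negating any subset of the $\vu_g$ changes neither $S$ nor the distribution of $(\vu,\vv)$, and one of these $2^\ell$ operations makes $\vu^T\mD\vv=-S$. So $\vu^T\mD\vv\le-F/8$ with probability at least $\frac9{64}2^{-\ell}$. The right side of \eqref{eq:gap} is then at least $\frac{31}4\sqrt\ell-3\ge4\sqrt\ell$, which proves the claim.

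Finally, $\kappa/4\le3k$ by \eqref{eq:before}. Hence $\tilde\kappa/\kappa\ge1+4\sqrt\ell/(3k)$ with probability at least $\frac9{128}2^{-\ell}>2^{-\ell-4}$.
\end{proof}

\section{Conclusions}
Equations \eqref{eq:runs} and \eqref{eq:rsup} give the worst-case number of features for the hard-margin linear SVM, under supervised, randomized unsupervised and deterministic unsupervised selection. The order $\rho/\epsilon^2$ is the cost of serving every labeling at once. For a given labeling, $\rho/\epsilon$ times the square root of a logarithm is enough, and having few support vectors does not lower the worst case.

Our results are theoretical, and we have not tested Algorithm~1 on data. It would be useful to match its guarantee at a cost close to that of leverage-score sampling. For finite $C$ with nonzero hinge loss, Theorem~\ref{thm:uns} controls the optimal value of \eqref{eq:primal}. We do not claim the same accuracy for $\norm{\w^*}_2$ itself in that case.

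\end{document}
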